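\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}

\title{Characterization of row score rankings \\ with an independence axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking method for pairwise comparison matrices is independent of irrelevant comparisons if the order of two alternatives is not affected by the comparisons among the others. We ask whether such a method must be a league table, where each alternative receives a score that is a symmetric function of its own row. For at least 16 alternatives, every anonymous, positively responsive and continuous method with this property is proved to follow a row score, except possibly inside the top four and inside the bottom four. The number four is best possible, and continuity cannot be omitted. If the ranking is also invariant to raising all comparisons to a common positive power, there are no exceptions already for five or more alternatives: the axioms characterize the rankings by a continuous, symmetric, strictly increasing row mean that commutes with positive powers. This fails for four alternatives.

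\medskip
\noindent \textbf{\emph{JEL} classification number}: C44, D71

\noindent \textbf{\emph{MSC} class}: 90B50, 91B08, 91B14
\end{abstract}

\section{Introduction} \label{Sec1}

A pairwise comparison matrix records, for any two alternatives, the factor by which one is judged to be better than the other \citep{Saaty1980}. The simplest way to rank the alternatives is to draw up a league table: each of them gets a score from its own comparisons, no matter against whom they were made. The row geometric mean and the row arithmetic mean work in this way, while the eigenvector method does not.

A league table is \emph{independent of irrelevant comparisons}: the order of two alternatives is unaffected by any comparison that involves neither of them. This paper studies the converse. For tournaments with only wins and losses, the answer is the classical theorem of \citet{Rubinstein1980}. Independence, anonymity and positive responsiveness leave only the ranking by the number of wins.

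For richer data, particular scores have been characterized with axioms that say how results are added or cancelled along cycles \citep{NitzanRubinstein1981, Henriet1985, Bouyssou1992, vandenBrinkGilles2009, Csato2019a}. \citet{Barzilai1997} takes the dependence of a weight on its own row essentially as a premise. Independence itself has been used to compare ranking methods \citep{GonzalezDiaz2014} and to derive an impossibility for generalized tournaments \citep{Csato2019b}. We know of no description of the rankings it permits when comparisons have intensities.

Our starting point is \citet{Csato2018}, who formulates the axiom for pairwise comparison matrices. He characterizes the row geometric mean ranking by anonymity, responsiveness and aggregation invariance, a consensus requirement for matrices combined by the geometric mean. On the way, he derives three properties from anonymity and aggregation invariance: inversion, rational scale invariance, and independence of irrelevant comparisons. He also asks whether aggregation invariance can be replaced. Since it already contains the geometric mean, it is natural to ask what the other axioms imply without it.

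The difficulty is that independence allows the order of two alternatives to depend on much more than two scores. It may use their mutual comparison, and the way their results against common opponents are paired. Furthermore, two rows can be compared only if they contain reciprocal entries, and transitivity is available only inside a single matrix.

The main result, Theorem~\ref{Theo61}, determines how far this freedom reaches. Under the cardinal versions of Rubinstein's three axioms and continuity, a ranking of $n \geq 16$ alternatives is a league table, apart from a possible `play-off' among the first four and another among the last four. The size of the play-offs does not grow with $n$, and four cannot be reduced to three. Theorem~\ref{Theo62} shows that rational scale invariance removes the play-offs, and gives a complete characterization for every $n \geq 5$. In the same range, every continuous method that meets the five axioms of \citet{Csato2018} other than aggregation invariance is a league table (Proposition~\ref{Prop61}). A short additional argument replaces aggregation invariance in his theorem by two independence conditions if $n \geq 6$ (Proposition~\ref{Prop63}).

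Some of our tools are adapted from other fields. Extracting a single order from an independence axiom is the idea behind the welfarism theorem \citep{dAspremontGevers1977}. Solvability comes from conjoint measurement \citep{LuceTukey1964}, and the cycles excluded in Lemma~\ref{Lemma42} are familiar from the theory of biorders \citep{Doignon1984}.

Sections~\ref{Sec2} and \ref{Sec3} give the definitions and the axioms. Section~\ref{Sec4} derives their first consequences. Section~\ref{Sec5} constructs three methods that show the limits of the results. The theorems are proved in Section~\ref{Sec6} and discussed in Section~\ref{Sec7}.

\section{Preliminaries} \label{Sec2}

The set of alternatives is $N = \{1, \dots, n\}$, where $n$ is fixed.

\begin{definition}
\emph{Pairwise comparison matrix}:
An $n \times n$ matrix $\mathbf{A} = [a_{ij}]$ of positive real numbers is a \emph{pairwise comparison matrix} if $a_{ij} a_{ji} = 1$ for all $i,j \in N$.
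\end{definition}

We identify $\mathbf{A}$ with the skew-symmetric matrix $\mathbf{X} = [x_{ij}] = [\log a_{ij}]$. The $i$th row of $\mathbf{X}$ without its diagonal entry is $x_i \in \mathbb{R}^{n-1}$, and its sum is $S_i$.

\begin{definition}
\emph{Ranking method}:
A \emph{ranking method} $g$ assigns a weak order (a complete and transitive relation) $\succeq_{\mathbf{A}}$ on $N$ to each pairwise comparison matrix $\mathbf{A}$.
\end{definition}

Strict preference and ties are denoted by $\succ$ and $\sim$. The subscript is omitted if the matrix is clear.

\begin{definition}
\emph{Row score method}:
A \emph{row score} is a symmetric function $s: \mathbb{R}^{n-1} \to \mathbb{R}$. A ranking method is a \emph{row score method} if there is a row score $s$ such that
\begin{equation} \label{EqScore}
i \succeq_{\mathbf{A}} j \iff s(x_i) \geq s(x_j)
\end{equation}
for all $\mathbf{A}$ and all $i,j \in N$.
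\end{definition}

The \emph{row geometric mean ranking} is obtained from $s(x_i) = S_i$.

\begin{definition}
\emph{Top and bottom places}:
Alternative $i$ is in the \emph{top $m$} of a ranking if $|\{ k \in N: k \succeq i \}| \leq m$, and in the \emph{bottom $m$} if $|\{ k \in N: k \preceq i \}| \leq m$.
\end{definition}

\section{Axioms} \label{Sec3}

Whenever an entry of a matrix is changed, its reciprocal is changed with it. The first five axioms are taken from \citet{Csato2018}.

\begin{axiom}
\emph{Anonymity} ($ANO$):
If $\sigma$ is a permutation of $N$ and $b_{\sigma(k)\sigma(\ell)} = a_{k\ell}$ for all $k,\ell$, then $i \succeq_{\mathbf{A}} j \iff \sigma(i) \succeq_{\mathbf{B}} \sigma(j)$.
\end{axiom}

\begin{axiom}
\emph{Independence of irrelevant comparisons} ($IIC$):
If $i,j,k,\ell$ are distinct, then changing $a_{k\ell}$ does not change the relation between $i$ and $j$.
\end{axiom}

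\begin{axiom}
\emph{Responsiveness} ($RES$):
If $i \neq j$, $i \succeq_{\mathbf{A}} j$, and $\mathbf{B}$ is obtained from $\mathbf{A}$ by increasing $a_{ij}$, then $i \succ_{\mathbf{B}} j$.
\end{axiom}

\begin{axiom}
\emph{Rational scale invariance} ($RSI$):
The matrices $[a_{ij}]$ and $[a_{ij}^\kappa]$ have the same ranking for every rational $\kappa > 0$.
\end{axiom}

\begin{axiom}
\emph{Inversion} ($INV$):
The matrices $[a_{ij}]$ and $[1/a_{ij}]$ have opposite rankings.
\end{axiom}

The main theorem uses two further standard properties.

\begin{axiom}
\emph{Positive responsiveness} ($PR$):
If $i \neq j$, $i \succeq_{\mathbf{A}} j$, and $\mathbf{B}$ is obtained from $\mathbf{A}$ by increasing $a_{ik}$ for some $k \neq i$, then $i \succ_{\mathbf{B}} j$.
\end{axiom}

This is the cardinal form of the monotonicity condition of \citet{Rubinstein1980}. We allow $k = j$, so $PR$ implies $RES$. By contraposition, $i \succeq j$ also turns into $i \succ j$ if some $a_{jk}$ is decreased.

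\begin{axiom}
\emph{Continuity} ($CON$):
The set $\{ \mathbf{A}: i \succeq_{\mathbf{A}} j \}$ is closed in the set of pairwise comparison matrices for all $i,j \in N$.
\end{axiom}

$CON$ says that a strict preference survives small perturbations. It holds for the ranking induced by any continuous weighting method.

The last two properties have an auxiliary role.

\begin{axiom}
\emph{Solvability} ($SOL$):
For every $\mathbf{A}$ and all distinct $i,j,k$, alternatives $i$ and $j$ can be made tied by changing $a_{ik}$ alone.
\end{axiom}

\begin{axiom}
\emph{Independence of the strength of others} ($ISO$):
If $i,j,k$ are distinct, then multiplying all $a_{k\ell}$, $\ell \neq k$, by the same positive number does not change the relation between $i$ and $j$.
\end{axiom}

$ISO$ is an ordinal weakening of invariance to row multiplication \citep{Csato2017}.

\section{Implications among the axioms} \label{Sec4}

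In this section, $n \geq 5$ and $g$ satisfies $ANO$ and $IIC$.

\begin{definition}
\emph{Record}:
A \emph{record with label $i$} is a real vector $u = (u_k)_{k \in N \setminus \{i\}}$, that is, a possible row $x_i$. Records $u$ and $v$ with labels $i \neq j$ are \emph{compatible} if $u_j = -v_i$, and they \emph{draw} if $u_j = v_i = 0$. Three pairwise compatible records form a \emph{trio}.
\end{definition}

Pairwise compatible records are rows of a common matrix. By $IIC$, the relation between two compatible records does not depend on the other entries of this matrix. Hence we may write $u \succeq v$, $u \succ v$, or $u \sim v$; this notation always includes compatibility. Let $[u,v]$ be $1$, $0$, or $-1$ according as $u \succ v$, $u \sim v$, or $u \prec v$. The relation is transitive on every trio.

A permutation $\sigma$ maps a record $u$ with label $i$ to the record $\sigma u$ with label $\sigma(i)$ and entries $(\sigma u)_{\sigma(k)} = u_k$. Anonymity means that $[\sigma u, \sigma v] = [u,v]$.

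Under $CON$, if $z \succeq u$ and $z' \preceq u$ have the same label, then some record on the segment between $z$ and $z'$ is tied with $u$. Indeed, two non-empty closed sets that cover a segment must intersect.

\begin{lemma} \label{Lemma41}
Let $u$ have label $i$ and $u_j = 0$. If $\rho$ is an involution of $N$ that exchanges $i$ and $j$, then $u \sim \rho u$.
\end{lemma}

\begin{proof}
The two records draw, and $[u, \rho u] = [\rho u, u]$ by $ANO$.
\end{proof}

\begin{lemma} \label{Lemma42}
Let $u,v,w$ be a trio with $w \sim u$. If a permutation $\pi$ fixes their three labels, then $[u, \pi v] = [u,v]$.
\end{lemma}

\begin{proof}
Since $u, \pi v, w$ is again a trio, it is enough to consider a transposition $\pi$. By $ANO$, $[u,v] = [\pi u, \pi v]$ and $[u, \pi v] = [\pi u, v]$. If $[u,v] > [u, \pi v]$, then
\[
u \succeq v \succeq \pi u \succeq \pi v \succeq u,
\]
and at least one step is strict. Any two consecutive records form a trio with $w$. Starting from $w \sim u$ and following the cycle, we get $w \succ u$, a contradiction. The opposite inequality is excluded by exchanging $v$ and $\pi v$.
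\end{proof}

Two records are called \emph{aligned} if they draw, and both have a zero at the same third position.

\begin{lemma} \label{Lemma43}
Assume $CON$. There is a continuous symmetric function $\varphi: \mathbb{R}^{n-3} \to \mathbb{R}$ such that
\[
[u,v] = \sgn \left( \varphi(u) - \varphi(v) \right)
\]
for all aligned records $u$ and $v$. Here $\varphi$ is applied to the entries that remain after two zeros are deleted. Under $PR$, $\varphi$ is strictly increasing in each variable.
\end{lemma}

\begin{proof}
Consider the matrices with $x_{12} = x_{13} = x_{23} = 0$. The remaining parts of the first three rows are arbitrary vectors in $\mathbb{R}^{n-3}$. Write $b \trianglerighteq c$ if $1 \succeq 2$ when these parts of the first two rows are $b$ and $c$. By $ANO$, the same relation decides every ordered pair from $\{1,2,3\}$, so it is a weak order. It is closed by $CON$. Every weak order on a Euclidean space with closed upper and lower contour sets has a continuous real representation \citep{Debreu1954}; let $\varphi$ be one.

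Lemma~\ref{Lemma41} shows that $\varphi$ is invariant under transpositions, and the formula for all aligned records follows from $ANO$. The last statement follows by applying $PR$ to $b \trianglerighteq b$.
\end{proof}

From now on, $\varphi$ is fixed whenever $CON$ is assumed. A general record will be measured by tying it with a record on which $\varphi$ is defined.

\begin{definition}
\emph{Certificate}:
Let $u$ have label $i$. A record $z \sim u$ with label $k$ is a \emph{certificate} of $u$ if it has at least two zeros outside position $i$, and it draws with some record $w \sim u$. The label of any such $w$ is an \emph{anchor} of $z$. The \emph{value} of the certificate is $\varphi(z)$.
\end{definition}

A certificate has a zero at each of its anchors. By Lemma~\ref{Lemma42}, its entries outside position $i$ and one chosen anchor can be rearranged arbitrarily. The result is a certificate with the same value.

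\begin{lemma} \label{Lemma44}
Assume $CON$, and let $u$ be a record.
\begin{enumerate}[label=(\alph*)]
\item If $u$ has certificates with two different labels, then all certificates of $u$ have the same value.
\item Let $z$ be a certificate of $u$ with label $k$ and anchor $k'$. If $y$ is compatible with $u$, has a label outside $\{k,k'\}$, and $y_k = y_{k'} = 0$, then $[u,y] = \sgn(\varphi(z) - \varphi(y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to compare certificates $z$ and $z'$ with labels $k \neq \ell$. After rearrangements, $z_\ell = z'_k = 0$. Now $\ell$ is an anchor of $z$ and $k$ is an anchor of $z'$. Thus a second zero of each can be moved to a common position. The two records are then aligned, and they are tied because they form a trio with $u$.

(b) Move a second zero of $z$ to the label of $y$, keeping $k'$ fixed. Then $z$ and $y$ are aligned and form a trio with $u$, so $[u,y] = [z,y]$. Apply Lemma~\ref{Lemma43}.
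\end{proof}

\begin{lemma} \label{Lemma45}
Assume $CON$ and $RSI$. If $g$ satisfies $PR$, or both $RES$ and $INV$, then it satisfies $SOL$.
\end{lemma}

\begin{proof}
Let $i,j,k$ be distinct, and let $\mathbf{E}$ be the skew-symmetric matrix whose only non-zero entries are $e_{ik} = -e_{ki} = 1$. We claim that $i \succ j$ in $\mathbf{E}$ and $i \prec j$ in $-\mathbf{E}$. All alternatives are tied in the zero matrix, so this is immediate under $PR$. Under $RES$, we have $i \succ k$ in $\mathbf{E}$. Exchanging $i$ and $k$ turns $\mathbf{E}$ into $-\mathbf{E}$. Therefore, by $INV$, $j \succeq i$ in $\mathbf{E}$ would imply $k \succeq j$ in $\mathbf{E}$, which contradicts transitivity. Hence $i \succ j$ in $\mathbf{E}$, and $INV$ completes the claim.

Take any $\mathbf{X}$. By $CON$, the same strict relations hold in $\pm \mathbf{E} + \mathbf{X}/m$ for a large integer $m$. By $RSI$, they hold in $\mathbf{X} \pm m\mathbf{E}$. So $i \sim j$ somewhere on the segment between these two matrices.
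\end{proof}

\section{Analysis of three ranking methods} \label{Sec5}

The first two methods are built from the function
\[
F(x,y) = \min\{ |x|, 2|y| \} - \min\{ 2|x|, |y| \}.
\]
It is even in each variable, and $F(y,x) = -F(x,y)$. For every function with these two properties and every $\ell \geq 4$,
\begin{multline} \label{EqCycle}
\left[ F(x_{13},x_{2\ell}) + F(x_{1\ell},x_{23}) \right] + \left[ F(x_{21},x_{3\ell}) + F(x_{2\ell},x_{31}) \right] \\
+ \left[ F(x_{32},x_{1\ell}) + F(x_{3\ell},x_{12}) \right] = 0,
\end{multline}
as the six terms cancel in pairs.

\begin{remark} \label{Rem51}
For $n = 4$, a method satisfying $ANO$, $IIC$, $PR$, $CON$, and $RSI$ need not be a row score method.
\end{remark}

\begin{example} \label{Examp51}
For $\{i,j,k,\ell\} = N$, let $i \succeq j$ if and only if
\[
D_{ij} = S_i - S_j + \tfrac{1}{4} \left[ F(x_{ik}, x_{j\ell}) + F(x_{i\ell}, x_{jk}) \right] \geq 0.
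\]
We have $D_{ji} = -D_{ij}$, and $D_{ij} + D_{jk} + D_{ki} = 0$ by \eqref{EqCycle}. Thus the relation is a weak order. $ANO$, $IIC$, $CON$, and $RSI$ are clear. $PR$ holds since $F$ is $3$-Lipschitz in each variable.

Let $x_{12} = x_{14} = x_{34} = 0$ and $x_{13} = 1$. If $(x_{23}, x_{24}) = (2,-1)$, then $D_{12} = 0$. If $(x_{23}, x_{24}) = (-1,2)$, then $D_{12} = -1/4$. The first row is unchanged and the second is only rearranged, so no row score gives both relations.
\end{example}

This method can be used as a play-off in an arbitrarily large problem.

\begin{remark} \label{Rem52}
For every $n \geq 5$, there is a method satisfying $ANO$, $IIC$, $PR$, and $CON$ such that no row score gives \eqref{EqScore} for all pairs that lie neither within the top three nor within the bottom $n-3$.
\end{remark}

\begin{example} \label{Examp52}
Write $t^+ = \max\{t,0\}$, and denote the $m$th smallest entry of $x_i$ by $x_{i,(m)}$. Let
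\[
h_i = \min \left\{ \tfrac{1}{2},\ (x_{i,(1)} + 1)^+,\ (x_{i,(4)} - 2)^+ \right\}, \qquad r_i = h_i e^{S_i} - e^{-S_i}.
\]
Then $r_i$ is a continuous, strictly increasing row score. Call $i$ \emph{qualified} if $r_i > 0$. All entries of a qualified row exceed $-1$, and at most three of them are at most $2$. Increasing one of its entries by $t$ increases $\log r_i$ by at least $t$.

Put $\chi(t) = \min\{1, (2-t)^+\}$, $G(x,y) = F(x,y) \chi(|x|) \chi(|y|)$, and
\[
\delta_{ij} = \varepsilon \sum_{\substack{k,\ell \notin \{i,j\} \\ k \neq \ell}} G(x_{ik}, x_{j\ell}) \, \chi \left( \min\{ x_{i\ell}, x_{jk} \} \right) = -\delta_{ji}.
\]
The sum is bounded and Lipschitz. Choose $\varepsilon > 0$ so that $\delta_{ij}$ has Lipschitz constant less than $1$ in each entry. If $i$ and $j$ are both qualified, let $i \succeq j$ mean $\log r_i - \log r_j + \delta_{ij} \geq 0$. Otherwise, let it mean $r_i \geq r_j$.

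Transitivity has to be checked only for three qualified alternatives, say $1,2,3$. Their mutual entries lie in $(-1,1)$. A non-zero term of $\delta_{12}$ with $k,\ell \geq 4$ would give four entries below $2$ in the first or the second row, which is impossible. In the other terms, the last factor is $1$. Hence
\[
\delta_{12} = \varepsilon \sum_{\ell \geq 4} \left[ G(x_{13}, x_{2\ell}) + G(x_{1\ell}, x_{23}) \right],
\]
and \eqref{EqCycle}, applied to $G$, gives $\delta_{12} + \delta_{23} + \delta_{31} = 0$.

$ANO$ and $IIC$ are clear. $CON$ holds because the relation is given by the sign of the continuous function
$r_i^+ e^{\delta_{ij}} - r_j^+ + \min\{r_i,0\} - \min\{r_j,0\}$.
For $PR$, let $i \succeq j$ and increase $x_{ik}$ by $t$. Then $r_i$ increases and $r_j$ does not, which is enough if $j$ is not qualified afterwards. Otherwise, both alternatives are qualified throughout, $\log r_i$ gains at least $t$, and $\delta_{ij}$ loses less than $t$.

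Finally, divide the two matrices $\mathbf{X}$ of Example~\ref{Examp51} by $4$. Extend them by $x_{1k} = x_{2k} = 3$ and $x_{3k} = x_{4k} = T$ for $k \geq 5$, and by zeros elsewhere. If $T$ is large, alternatives $3$ and $4$ are above $1$ and $2$, and all others are below them. In both matrices $r_1 = r_2 > 0$, but $\delta_{12}$ is $0$ in the first and $-\varepsilon/4$ in the second. So the third and fourth places are not decided by a row score.
\end{example}

\begin{remark} \label{Rem53}
For $n \geq 5$, a method satisfying $ANO$, $IIC$, $PR$, and $RSI$ need not be a row score method. For $n \geq 10$, the failure may concern alternatives that are neither in the top four nor in the bottom four.
\end{remark}

\begin{example} \label{Examp53}
A record has \emph{size} $\kappa > 0$ if it is a rearrangement of $\pm\kappa(1, \dots, 1, 2-n)$. All other records have size $0$. Rank the alternatives by $S_i$, and break ties by size. Break a remaining tie between two records of positive size in favour of the one with $x_{ij} > 0$.

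Two rearrangements of $(1, \dots, 1, 2-n)$ are never compatible. Hence a matrix has at most two rows of any given positive size, and we get a weak order. It satisfies $ANO$, $IIC$, and $RSI$. It satisfies $PR$ because it refines the row geometric mean ranking.

Let $x_1$ and $-x_2$ be rearrangements of $(1, \dots, 1, 2-n)$. Then $1 \succ 2$ if $x_{12} = 1$, and $1 \prec 2$ if $x_{12} = 2-n$. If $n \geq 10$, the remaining comparisons can be chosen so that four other rows have a positive sum and four have a negative sum.
\end{example}

\section{Characterizations of row score rankings} \label{Sec6}

Our main result says that, under continuity, a deviation from a league table cannot reach further than in Example~\ref{Examp52}.

\begin{theorem} \label{Theo61}
Let $n \geq 16$, and let a ranking method satisfy anonymity, independence of irrelevant comparisons, positive responsiveness, and continuity. Then there is a row score $s$ such that, for every $\mathbf{A}$ and all $i,j \in N$,
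\[
i \succeq_{\mathbf{A}} j \iff s(x_i) \geq s(x_j),
\]
unless $i$ and $j$ are both in the top four or both in the bottom four of $\succeq_{\mathbf{A}}$.
For every $n \geq 16$, the statement is false if either occurrence of four is replaced by three.
\end{theorem}

\begin{proof}
The \emph{dual} of a method assigns to $\mathbf{X}$ the opposite of the ranking of $-\mathbf{X}$. It satisfies the same four axioms. Thus every argument below can be repeated with all signs and relations reversed. The last statement follows from Example~\ref{Examp52} and its dual.

Solvability is not assumed, so we first show that ties with a given record can always be produced from at least one side. Next, the score is defined on the records that occur in a tie of five alternatives. The third part establishes two inequalities for this score, and the fourth compares it with the ranking.

\medskip
\noindent \emph{I. Strong and weak records.}
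A record $u$ with label $i$ is \emph{strong} if, for every label $\ell \neq i$ and every prescription of at most four entries outside position $i$, some record $z \preceq u$ with label $\ell$ has the prescribed entries. It is \emph{weak} if the same holds with $z \succeq u$. A record may be both.

Let $u$ be strong and $z \succeq u$. Choose at most four \emph{protected} positions, and subtract $t \geq 0$ from all entries of $z$ except for these and $z_i$. For large $t$, the result is $\preceq u$ by $PR$. Hence it is tied with $u$ for some $t$, and $t > 0$ if and only if $z \succ u$. We call this operation \emph{lowering $z$ to $u$}.

Suppose that $u$ is not weak. Then there are a label $\ell$ and a prescription on a set $Q \subseteq N \setminus \{i,\ell\}$, $|Q| \leq 4$, such that $z \prec u$ for every record $z$ with label $\ell$ that is compatible with $u$ and has the prescribed entries. Let $T$ exceed $|u_\ell|$ and the absolute values of the prescribed entries. We claim the following.
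\begin{itemize}
\item[$(\ast)$] If $y$ is compatible with $u$, has a label $p \notin Q \cup \{i,\ell\}$, satisfies $y_\ell = 0$, and has five entries equal to $-T$, then $y \prec u$.
\end{itemize}
Choose an involution $\rho$ that exchanges $p$ and $\ell$ and maps $Q \cup \{i\}$ into the positions where $y$ equals $-T$. By Lemma~\ref{Lemma41}, $\rho y \sim y$. Raise the entries of $\rho y$ on $Q$ to the prescribed values, and its entry at $i$ to $-u_\ell$. The resulting record $z$ forms a trio with $u$ and $y$, and $y \preceq z \prec u$. This proves $(\ast)$.

If $u$ is not strong, the dual statement holds for some $\ell'$ and $Q'$, with five entries equal to $T$ and the conclusion $y \succ u$. As $n \geq 16$, one record $y$ can meet both sets of conditions: at most $11$ labels are forbidden, and at most $13$ entries are needed. Consequently, \emph{every record is strong or weak}.

\medskip
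\noindent \emph{II. The score of a tied quintuple.}
A \emph{tied quintuple} consists of five pairwise compatible and pairwise tied records. A record is \emph{central} if it belongs to a tied quintuple. A certificate of a record $u$ with label $i$ is \emph{admissible} if it has at least three zeros outside position $i$, or if $u$ also has a certificate with a different label.

\emph{Claim.} Each member of a tied quintuple with label set $L$ has an admissible certificate with a label in $L$. All admissible certificates of all five members have the same value.

Suppose first that the members are neither all strong nor all weak. Then they can be split into a non-empty set of strong records and a non-empty set of weak records. Take $u$ from the first set and $v$ from the second, and let $k,b,c$ be the other three labels in $L$. Consider the records with label $k$ that are compatible with $u$ and $v$ and vanish at $b$ and $c$. One of them is $\preceq u$, and one is $\succeq v$, hence $\succeq u$. Therefore one is tied with both $u$ and $v$. Likewise, there is a record with label $b$ that vanishes at $k$ and $c$ and is tied with both. These two records draw, so they are certificates of $u$ and of $v$. The Claim follows from Lemma~\ref{Lemma44}(a), since $u$ and $v$ were arbitrary.

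By duality, it remains to treat five strong records. Denote their entries by $x_{k\ell}$. Fix a member $u$ with label $i$, and put $P = L \setminus \{i\}$. For $k \in P$, let $d_k$ be the number of $\ell \in P \setminus \{k\}$ with $x_{k\ell} \leq 0$. Then $\sum_{k \in P} d_k \geq 6$, and at most one $d_k$ is zero.
\begin{itemize}
\item[$(\ast\ast)$] If $k \in P$, $D \subseteq P \setminus \{k\}$, and $|D| \leq d_k$, then some record $z \sim u$ with label $k$ vanishes on $D$.
\end{itemize}
Indeed, $P \setminus \{k\}$ has three elements. So at most one transposition of them is needed to bring non-positive entries of the member with label $k$ to all positions in $D$. This preserves the tie with $u$ by Lemma~\ref{Lemma42}, where $w$ is the member whose label is the third element. Raise the entries on $D$ to zero, and lower the record to $u$ with $D$ protected.

By $(\ast\ast)$, every record tied with $u$ that has its label in $P$ and two zeros in $P$ is a certificate of $u$, because one of these two positions $\ell$ has $d_\ell \geq 1$.

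Call a pair $\{i,j\} \subseteq L$ \emph{good} if the other three labels can be named $k,b,c$ so that $x_{kb} \leq 0$ and $x_{kc} \leq 0$. Let $u$ and $v$ be the members with the labels $i$ and $j$ of a good pair. Raise the entries $b$ and $c$ of the member with label $k$ to zero, and lower it to $u$ with $j,b,c$ protected. We get a record $y$ with label $k$ such that
\[
y \sim u, \qquad y \sim v, \qquad y_b = y_c = 0.
\]
We show that $u$ has an admissible certificate with label $k$, and that all its admissible certificates have the value $\varphi(y)$. The same then holds for $v$ by symmetry.

The record $y$ is a certificate of $u$. If $u$ has certificates with two labels, Lemma~\ref{Lemma44}(a) applies. So assume that all certificates of $u$ have label $k$. Then $d_j, d_b, d_c \leq 1$ by $(\ast\ast)$. Hence $d_k = 3$ and $d_j = d_b = d_c = 1$, and no comparison within $P$ is zero. In particular $x_{jk} > 0$, and we may name $b$ and $c$ so that $x_{jc} < 0$. An admissible certificate exists by $(\ast\ast)$ with $D = \{j,b,c\}$.

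Let $z$ be any admissible certificate of $u$. It has three zeros outside position $i$. Rearrange it so that $z_j = 0$. Then $j$ is an anchor by $(\ast\ast)$, and a second rearrangement gives $z_j = z_b = z_c = 0$.

Raise $v_c$ to zero, and lower the result to $u$ with $k,b,c$ protected. Denote this record by $w$, and let $\tau$ be the transposition of $k$ and $c$. Three observations follow.
\begin{itemize}
\item The records $u,w,y$ form a trio, so $w \sim y$. Hence $\tau w \sim \tau y$ by $ANO$.
\item Lemma~\ref{Lemma42}, used with the member of label $b$, gives $\tau w \sim u$. Since $(\tau w)_k = 0 = z_j$, the records $u, \tau w, z$ form a trio. Hence $\tau w \sim z$.
\item The record $\tau y$ has label $c$ and vanishes at $k$ and $b$. Hence it is aligned with $z$.
\end{itemize}
Thus $\tau w, \tau y, z$ form a trio and $z \sim \tau y$. Lemma~\ref{Lemma43} gives $\varphi(z) = \varphi(y)$, as required.

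It remains to see that the good pairs form a connected graph on $L$. No label $i$ is isolated, since $d_k \geq 2$ for some $k \in L \setminus \{i\}$. Direct an arc from $k$ to $\ell$ if $x_{k\ell} < 0$, and orient the zero comparisons arbitrarily. The outdegrees $o_k$ sum to $10$. By the usual count \citep{Kendall1940}, there are $\sum_k \binom{o_k}{2} \geq 5$ transitive triples, and the complement of each is a good pair. A disconnected graph on five vertices without isolated vertices has at most four edges. The Claim is proved.

For a central record $u$, let $s(u)$ be the common value of its admissible certificates. For any other record, let $s(u) = +\infty$ if $u$ is strong, and $s(u) = -\infty$ otherwise. By $ANO$, $s(u)$ depends neither on the label of $u$ nor on the order of its entries. By the Claim, \emph{$s$ is constant on every tied quintuple}.

\medskip
\noindent \emph{III. Two inequalities.}

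(a) \emph{If $u$ and $v$ are central, $u$ is not weak, and $v$ is not strong, then $s(u) > s(v)$.} The two records need not be compatible.

Let $u$ have label $i$. Take $\ell$ and $Q$ as in $(\ast)$, and an admissible certificate of $u$ with label $k$ and anchor $k'$. Choose a label $p \notin Q \cup \{i,\ell,k,k'\}$. Choose a label $q$ for $v$ in the dual way. For large $T$, consider the list of $n-1$ numbers that consists of $-u_p$, $-v_q$, five copies of $T$, five copies of $-T$, and $n - 13 \geq 3$ zeros. Arrange it as a record $y$ with label $p$ such that $y_i = -u_p$ and $y_\ell = y_k = y_{k'} = 0$. Then $y \prec u$ by $(\ast)$, so $\varphi(y) < s(u)$ by Lemma~\ref{Lemma44}(b). Dually, the same list has an arrangement $y'$ with label $q$ and $\varphi(y') > s(v)$. Since $\varphi$ is symmetric, $s(u) > s(v)$.

(b) \emph{Let $u \neq u'$ be central records with the same label $i$, and $u \geq u'$ entrywise. Assume that each has an admissible certificate whose label is a position where $u$ and $u'$ agree. Then $s(u) > s(u')$.}

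If $u$ is not weak and $u'$ is not strong, use (a). By duality, we may therefore assume that $u'$ is strong. Let $z$ be a certificate of $u$ with label $k$. After $z_i$ is replaced by $-u'_k$, the record is $\succ u'$ by $PR$. Lower it to $u'$, protecting an anchor and one further zero outside position $i$, or two further zeros if there are that many. Treat the record at the anchor in the same way, protecting its zero at $k$. We obtain a certificate $z'$ of $u'$ with label $k$.

This can be done for every certificate of $u$, so $z'$ is admissible whenever $z$ is. Choose an admissible $z$ with $u_k = u'_k$. Then $z'$ arises from $z$ only by decreasing some entries, while two zeros are kept. Hence $s(u') = \varphi(z') < \varphi(z) = s(u)$.

\medskip
\noindent \emph{IV. The score and the ranking.}
Let $u \succeq v$ be two rows of a matrix that are not both in the top four and not both in the bottom four. Then at least four other rows are $\succeq v$, and at least four other rows are $\preceq u$.

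If $v$ is strong, choose four other rows $\succeq v$, including $u$. Lower each of them to $v$, protecting its entries against the other three. This gives a tied quintuple that contains $v$. Hence $s(v) < +\infty$ in every case, and dually $s(u) > -\infty$.

Suppose that $u \sim v$. If $v$ is strong, the quintuple just constructed also contains $u$, so $s(u) = s(v)$. Otherwise $v$ is weak, and the dual construction gives the same conclusion.

Suppose that $u \succ v$. We need $s(u) > s(v)$, which is clear unless both records are central. If $u$ is not weak and $v$ is not strong, use III(a). By duality, we may therefore assume that $v$ is strong. Construct the quintuple as above, but, when lowering $u$, protect also the label of one of its admissible certificates. At most four positions are protected. The record $u$ turns into some $u' \leq u$ with $u' \neq u$ and $s(u') = s(v)$. By the Claim, $u'$ has an admissible certificate whose label belongs to the quintuple, and $u$ and $u'$ agree at these positions. So III(b) gives $s(u) > s(u') = s(v)$.

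Replacing $s$ by $\arctan s$ yields a real-valued row score.
\end{proof}

If ties can be produced from both sides, there are no play-offs and five alternatives suffice.

\begin{proposition} \label{Prop61}
Let $n \geq 5$. Every ranking method satisfying $ANO$, $IIC$, $CON$, and $SOL$ is a row score method. In particular, this holds for every continuous method satisfying $ANO$, $IIC$, $RES$, $RSI$, and $INV$.
\end{proposition}

\begin{proof}
Take a record $u$ and three other labels $k,b,c$. By $SOL$, a record with label $k$ and zeros at $b$ and $c$ can be tied with $u$ by adjusting its entry at a fifth label. Any such record is a certificate, and both $b$ and $c$ are its anchors, since the same construction works with the roles of $k,b,c$ permuted. By Lemma~\ref{Lemma44}(a), all certificates of $u$ have the same value $s(u)$. By $ANO$, $s$ is a row score. We prove \eqref{EqScore} in four steps.
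\begin{enumerate}[label=\emph{\Roman*}.]
\item
\emph{If $z$ and $z'$ draw and each has a further zero, then $[z,z'] = \sgn(\varphi(z) - \varphi(z'))$.}
Let the further zeros be at $p$ and $q$. If $p = q$, use Lemma~\ref{Lemma43}. Otherwise, $SOL$ gives a record with a fifth label that is compatible with both and tied with $z$. By Lemma~\ref{Lemma42}, the entries $p$ and $q$ of $z'$ may be exchanged, which aligns the records.

\item
\emph{If $y$ and $z$ draw and $z$ has a further zero, then $[y,z] = \sgn(s(y) - \varphi(z))$.}
Let the further zero be at $p$. Take a certificate $z'$ of $y$ with label $p$ that draws with $z$. Then $[y,z] = [z',z]$, and step I applies.

\item
\emph{If $y$ and $v$ are compatible and $y$ has a zero at a third label $p$, then $[y,v] = \sgn(s(y) - s(v))$.}
Take a certificate $z$ of $v$ with label $p$ that draws with $y$. Then $[y,v] = [y,z]$, and step II applies.

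\item
Let $u$ and $v$ be any compatible records. By $SOL$, there is a record $y \sim u$ that is compatible with $v$ and has a zero at a fourth label. Step III gives $s(y) = s(u)$ and $[u,v] = [y,v] = \sgn(s(u) - s(v))$.
\end{enumerate}
The last statement of the proposition follows from Lemma~\ref{Lemma45}.
\end{proof}

By a \emph{mean} we understand a continuous symmetric function $\mu: (0,\infty)^{n-1} \to (0,\infty)$ that is strictly increasing in each variable and satisfies $\mu(a, \dots, a) = a$.

\begin{theorem} \label{Theo62}
Let $n \geq 5$. A ranking method satisfies anonymity, independence of irrelevant comparisons, positive responsiveness, continuity, and rational scale invariance if and only if it ranks the alternatives by $\mu \left( (a_{ik})_{k \neq i} \right)$ for a mean $\mu$ such that
\begin{equation} \label{EqPower}
\mu(a_1^\kappa, \dots, a_{n-1}^\kappa) = \mu(a_1, \dots, a_{n-1})^\kappa \qquad \text{for all } \kappa > 0.
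\end{equation}
The mean is unique. The method satisfies inversion if and only if the equation in \eqref{EqPower} also holds for $\kappa = -1$. The characterization is false for $n = 4$.
\end{theorem}

\begin{proof}
The ranking by such a mean clearly has the stated properties, and Example~\ref{Examp51} settles $n = 4$.

Conversely, Lemma~\ref{Lemma45} gives $SOL$. Let $s$ be the row score from the proof of Proposition~\ref{Prop61}. If an entry of $u$ is increased, then $PR$, applied against a certificate with another label, shows that $s(u)$ increases strictly.

To see that $s$ is continuous, let $u$ have label $i$, let $z$ be a certificate of $u$, and let $\eta > 0$. Keeping $z_i$ and two other zeros, increase a further entry of $z$ slightly to get $y \succ u$ with $\varphi(y) < s(u) + \eta$. For $u'$ close to $u$, adjust $y_i$ to get a record $y'$ compatible with $u'$. By continuity, $y' \succ u'$ and $\varphi(y') < s(u) + \eta$. Since $u'$ has a certificate with any prescribed label and anchor, Lemma~\ref{Lemma44}(b) gives $s(u') < s(u) + \eta$. The lower bound is analogous.

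Consequently, there is a unique number $M(u)$ with $s(u) = s(M(u), \dots, M(u))$. The function $M$ is a continuous, strictly increasing row score that represents the method, and $M(t, \dots, t) = t$.

Any two records with the same score are joined by a chain of ties and relabellings. Indeed, each is tied with a certificate, and two certificates of equal value are tied once they are relabelled to be aligned. In particular, $u$ is joined to the constant record with entries $M(u)$. Every row score that represents the method is constant along such a chain, which proves uniqueness. By $RSI$, multiplying the chain by a positive rational $\kappa$ gives another chain. Hence $M(\kappa u) = \kappa M(u)$, and this extends to all $\kappa > 0$ by continuity. Under $INV$, the same argument works for $\kappa = -1$. Now take $\mu(a_1, \dots, a_{n-1}) = \exp M(\log a_1, \dots, \log a_{n-1})$.
\end{proof}

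Besides the geometric mean, the theorem allows, for instance, any geometric mean with positive weights attached to the entries in increasing order.

\begin{proposition} \label{Prop62}
For $n \geq 5$, none of $ANO$, $IIC$, $PR$, $CON$, and $RSI$ follows from the other four.
\end{proposition}

\begin{proof}
Each method below violates only the axiom named.
\begin{enumerate}[label=\fbox{\arabic*}]
\item $ANO$: rank by $i \cdot S_i$.
\item $IIC$: rank by $S_i + \frac{1}{5} \max_{k \in N} (x_{ik} + S_k)$. Changing an entry by $t$ changes each maximum by at most $2t$, so $PR$ holds. If $x_{13} = x_{24} = 1$ and all other comparisons are zero, then $1 \sim 2$. Setting $x_{34} = 2$ gives $1 \succ 2$.
\item $PR$: declare all alternatives tied.
\item $CON$: the method of Example~\ref{Examp53}, which is not continuous by Theorem~\ref{Theo62}.
\item $RSI$: rank by $\sum_k a_{ik}$. If $a_{13} = a_{14} = 2$, $a_{23} = 3$, and all other entries above the diagonal are $1$, then $1 \sim 2$. Squaring the entries gives $1 \prec 2$. \qedhere
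\end{enumerate}
\end{proof}

Finally, the row geometric mean can be singled out without continuity and without any reference to a group of decision makers.

\begin{proposition} \label{Prop63}
For $n \geq 6$, the row geometric mean ranking is the only ranking method satisfying $ANO$, $RES$, $IIC$, and $ISO$.
\end{proposition}

\begin{proof}
It clearly has the four properties. Conversely, $IIC$ and $ISO$ imply that adding the same number to $u_k$ and $v_k$ does not change $[u,v]$. Let $u$ and $v$ be compatible records with labels $1$ and $2$. We may assume that $v_3 = 0$. Let $v^t$ arise from $v$ by adding $t$ to $v_5$ and subtracting $t$ from $v_6$. Define $z$ with label $3$ by
\[
z_1 = -u_3, \qquad z_2 = 0, \qquad z_4 = v_4 + v_1 - z_1, \qquad z_k = v_k \quad (k \geq 5).
\]
Shift each position $k \notin \{2,3\}$ so that the entries of $z$ and $v^t$ become opposite. Then the involution $(2\,3)(1\,4)(5\,6)$ exchanges the two records, so $z \sim v^t$ by Lemma~\ref{Lemma41}. Hence $[u,v^t] = [u,z]$ does not depend on $t$.

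By $ANO$, $[u,v]$ therefore depends only on $u_2$ and $d = \sum_{k \geq 3} (u_k - v_k)$. If $x_{12} = x_{23} = x_{31}$ and all other comparisons are zero, then $1 \sim 2$ by $ANO$ and transitivity. Thus $u \sim v$ whenever $d = -2u_2$. By $RES$, $[u,v] = \sgn(2u_2 + d) = \sgn(S_1 - S_2)$.
\end{proof}

\section{Discussion} \label{Sec7}

Independence of irrelevant comparisons seems to leave room for favouring the winner of a direct comparison, or for comparing two alternatives opponent by opponent. For anonymous, positively responsive and continuous methods with at least 16 alternatives, such considerations can go beyond a row score only within the first four and the last four places. With rational scale invariance, they cannot do so at all once $n \geq 5$. This also clarifies the theorem of \citet{Csato2018}. For continuous methods and $n \geq 5$, his other five axioms already produce a row score, and the role of aggregation invariance is to choose the geometric mean.

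Some questions remain open. We do not know whether Theorem~\ref{Theo61} holds for $5 \leq n \leq 15$, or with $RES$ in place of $PR$. The theorem bounds the size of the play-offs, but does not list the rules by which they can be decided. Our proofs use arbitrarily large comparisons, so they do not cover bounded or discrete scales. Incomplete matrices are not covered either.

\begin{thebibliography}{99}

\bibitem[Barzilai(1997)]{Barzilai1997}
Barzilai, J. (1997). Deriving weights from pairwise comparison matrices. \emph{Journal of the Operational Research Society}, 48(12):1226--1232.

\bibitem[Bouyssou(1992)]{Bouyssou1992}
Bouyssou, D. (1992). Ranking methods based on valued preference relations: A characterization of the net flow method. \emph{European Journal of Operational Research}, 60(1):61--67.

\bibitem[Csat\'o(2017)]{Csato2017}
Csat\'o, L. (2017). Eigenvector Method and rank reversal in group decision making revisited. \emph{Fundamenta Informaticae}, 156(2):169--178.

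\bibitem[Csat\'o(2018)]{Csato2018}
Csat\'o, L. (2018). Characterization of the row geometric mean ranking with a group consensus axiom. \emph{Group Decision and Negotiation}, 27(6):1011--1027. arXiv:1706.07256.

\bibitem[Csat\'o(2019a)]{Csato2019a}
Csat\'o, L. (2019a). A characterization of the Logarithmic Least Squares Method. \emph{European Journal of Operational Research}, 276(1):212--216.

\bibitem[Csat\'o(2019b)]{Csato2019b}
Csat\'o, L. (2019b). An impossibility theorem for paired comparisons. \emph{Central European Journal of Operations Research}, 27(2):497--514.

\bibitem[d'Aspremont and Gevers(1977)]{dAspremontGevers1977}
d'Aspremont, C. and Gevers, L. (1977). Equity and the informational basis of collective choice. \emph{Review of Economic Studies}, 44(2):199--209.

\bibitem[Debreu(1954)]{Debreu1954}
Debreu, G. (1954). Representation of a preference ordering by a numerical function. In Thrall, R.~M., Coombs, C.~H., and Davis, R.~L., editors, \emph{Decision Processes}, pages 159--165. Wiley, New York.

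\bibitem[Doignon et~al.(1984)]{Doignon1984}
Doignon, J.-P., Ducamp, A., and Falmagne, J.-C. (1984). On realizable biorders and the biorder dimension of a relation. \emph{Journal of Mathematical Psychology}, 28(1):73--109.

\bibitem[Gonz\'alez-D\'iaz et~al.(2014)]{GonzalezDiaz2014}
Gonz\'alez-D\'iaz, J., Hendrickx, R., and Lohmann, E. (2014). Paired comparisons analysis: an axiomatic approach to ranking methods. \emph{Social Choice and Welfare}, 42(1):139--169.

\bibitem[Henriet(1985)]{Henriet1985}
Henriet, D. (1985). The Copeland choice function: an axiomatic characterization. \emph{Social Choice and Welfare}, 2(1):49--63.

\bibitem[Kendall and Babington~Smith(1940)]{Kendall1940}
Kendall, M.~G. and Babington~Smith, B. (1940). On the method of paired comparisons. \emph{Biometrika}, 31(3/4):324--345.

\bibitem[Luce and Tukey(1964)]{LuceTukey1964}
Luce, R.~D. and Tukey, J.~W. (1964). Simultaneous conjoint measurement: A new type of fundamental measurement. \emph{Journal of Mathematical Psychology}, 1(1):1--27.

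\bibitem[Nitzan and Rubinstein(1981)]{NitzanRubinstein1981}
Nitzan, S. and Rubinstein, A. (1981). A further characterization of Borda ranking method. \emph{Public Choice}, 36(1):153--158.

\bibitem[Rubinstein(1980)]{Rubinstein1980}
Rubinstein, A. (1980). Ranking the participants in a tournament. \emph{SIAM Journal on Applied Mathematics}, 38(1):108--111.

\bibitem[Saaty(1980)]{Saaty1980}
Saaty, T.~L. (1980). \emph{The Analytic Hierarchy Process: Planning, Priority Setting, Resource Allocation}. McGraw-Hill, New York.

\bibitem[van~den Brink and Gilles(2009)]{vandenBrinkGilles2009}
van~den Brink, R. and Gilles, R.~P. (2009). The outflow ranking method for weighted directed graphs. \emph{European Journal of Operational Research}, 193(2):484--491.

\end{thebibliography}

\end{document}
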